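# Recurrent segmentation meets orthogonal vectors: a conditional lower bound close to grid search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent block model describes a temporal network with $R$ groups of nodes and $K$ time segments that share $H$ levels of Poisson rates. The model has $Hd$ rates, where $d=R(R+1)/2$. Once the groups and the rates are known, the best segmentation is easy to find. So for given groups, fixed $H$ and $R$, and $m$ edges with polynomially bounded integer timestamps, trying all rates from a grid maximizes the log-likelihood up to an additive error $m^\alpha$ in $m^{(1-\alpha)Hd/2+2+o(1)}$ time. We show that little can be saved when $K$ is part of the input. Under the orthogonal vectors hypothesis, and hence under SETH, the exponent cannot be lowered below $(1-\alpha)(H-3)d/2$. This holds for all $R\ge1$, $H\ge4$ and rational $-1\le\alpha<1$ for which this exponent exceeds 1, already on networks with $2R$ nodes. We also prove that, with $H$ part of the input, the problem is NP-hard for a single group and two nodes, even with an additive error $m^{1-\epsilon}$.

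## 1 Introduction

The activity of a temporal network often returns to states that it has visited before. Wickrama Arachchi and Tatti [1] model this by dividing the nodes into $R$ groups and the timeline into $K$ segments, each of which uses one of $H$ levels. A level consists of $d=R(R+1)/2$ Poisson rates, one for each pair of groups.

They fit the model by alternation. For fixed groups and rates, an optimal segmentation takes $O(KHm+HR^2)$ time, where $m$ is the number of edges. For fixed groups and segments, the optimal rates have a closed form. The alternation may stop at a local maximum, and they justify it by proving that optimizing the rates and the segments together is NP-hard.

That proof places every node in its own group and lets $H$ grow with the input. It says nothing about a few groups and a few levels, which is how the model is used. One could hope for a practical algorithm with a guarantee in this case, especially since for $H=K$ and given groups a dynamic program finds the optimum [2].

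There is one obvious algorithm with a guarantee. Place the $Hd$ rates on a grid, and segment the timeline once for every grid point. To lose at most $\delta$ in log-likelihood, about $(m/\delta)^{Hd/2}$ points suffice.

Our main result is that, assuming the orthogonal vectors hypothesis, every algorithm needs about $(m/\delta)^{(H-3)d/2}$ time, provided that this bound is superlinear. Here $H\ge4$ and $R$ are fixed, $K$ is part of the input, and $\delta=m^\alpha$ with $-1\le\alpha<1$. Thus, for given groups and any $R$, the ratio between the exponent of grid search and the best possible exponent tends to 1 as $H$ grows. For example, with $R=3$ and $H=7$, getting within 1 of the optimal log-likelihood requires $m^{12-o(1)}$ time, and finding the optimum requires $m^{24-o(1)}$ time.

The same construction shows that the problem is NP-hard for $R=1$ when $H$ is part of the input. Recurrence is therefore hard even without any block structure.

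Section 2 fixes the notation and Section 3 states the bounds. Section 4 describes the hard networks. Earlier work is discussed in Section 5 and open questions in Section 6. All proofs are in the Appendix.

## 2 Preliminary notation and problem definition

A temporal network has $m$ undirected edges $(u,v,t)$. As in the hardness proofs of [1], parallel edges are allowed. The timestamps are positive integers, the largest is $N$, and the observed interval is $[0,N]$.

A model consists of a partition of the nodes into $R$ groups, a division of $[0,N]$ into at most $K$ segments, a level in $\{1,\dots,H\}$ for each segment, and a rate for each level and each unordered pair of groups. Every segment ends at a timestamp and contains its right end. A node pair with $c$ edges in a segment of duration $\Delta$ adds $c\log\lambda-\lambda\Delta$ to the log-likelihood, where $\lambda$ is the corresponding rate. Logarithms are natural and $0\log0=0$.

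**Problem 1 ($(K,H,R)$ model [1]).** Given a temporal network and $K,H,R$, find a model with the largest log-likelihood.

We also consider the version in which the partition is given. An algorithm has *error* $\delta$ if it estimates the optimal log-likelihood within $\pm\delta$. A model that is within $\delta$ of the optimum provides such an estimate.

We call a pair of groups a *cell*, so there are $d=R(R+1)/2$ cells. For a given partition, the edges sharing a timestamp form an *atom* $(c,\Delta)$. Here $c\in\mathbb N^d$ counts these edges by cell, and $\Delta$ is the time since the previous timestamp, or since 0. Multiply each rate by the number of node pairs in its cell. Up to a constant, the log-likelihood is then the sum over the atoms of the *score*
$$\sum_{i=1}^d \left(c_i\log\lambda_i-\Delta\lambda_i\right),$$
where $\lambda\in\mathbb R_{\ge0}^d$ is the level of the atom. We write $\mathrm{OPT}$ for the largest total score with $K$ segments and $H$ levels.

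It is enough to construct hard sequences of atoms.

**Proposition 1.** *Consider a sequence of atoms with $m_0$ edges and total duration $\Delta_0$, in which all durations are multiples of $1/T$. There is a network with $2R$ nodes, $4m_0$ edges and $N=T\Delta_0$ whose optimal log-likelihood is $4\,\mathrm{OPT}$ plus an explicit constant. The optimum is attained by a known partition.*

Our reductions start from the following problem.

**Problem 2 ($p$-OV).** We are given an integer $D$ and $q_0$ clauses. Clause $l$ consists of sets $I_{l1},\dots,I_{lp}\subseteq\{0,\dots,D-1\}$. Decide whether there are $a_1,\dots,a_p\in\{0,\dots,D-1\}$ such that every clause $l$ has an index $j$ with $a_j\in I_{lj}$.

This is the orthogonal vectors problem for $p$ lists of $D$ binary vectors: $I_{lj}$ contains the vectors of list $j$ that vanish in coordinate $l$. The *orthogonal vectors hypothesis* states that there are no $p\ge2$ and $\epsilon>0$ for which $p$-OV can be solved in $D^{p-\epsilon}q_0^{O(1)}$ time; see [3]. It follows from the Strong Exponential Time Hypothesis (SETH), by splitting the variables of a formula into $p$ equal parts and listing the assignments of each part [4, 5].

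Throughout, $\psi(x)=e^x-1-x$. This function is convex, and $x^2/3\le\psi(x)\le x^2$ for $|x|\le1$.

## 3 Time needed for obtaining a good model

### 3.1 Searching a grid

We begin with the simple upper bound.

**Proposition 2.** *Fix $H$, $R$ and a rational $\alpha\in[-1,1)$. If the partition is given and $N\le m^{O(1)}$, then a model within $m^\alpha$ of the optimum can be found in*
$$K\,m^{1+(1-\alpha)Hd/2}(\log m)^{O(1)}$$
*time.*

We may assume $K\le m$. If the number of nodes is constant, then the partition need not be given, as we can try all partitions.

### 3.2 Lower bounds

The next proposition is our main result.

**Proposition 3.** *Fix $R\ge1$, $H\ge4$ and a rational $\alpha\in[-1,1)$ such that*
$$\xi=(1-\alpha)(H-3)d/2>1 .$$
*Under the orthogonal vectors hypothesis, Problem 1 has no algorithm with error $m^\alpha$ and running time $O(m^{\xi-\epsilon})$, for any $\epsilon>0$. This holds for networks with $2R$ nodes and $N\le m^4$, whether or not the partition is given.*

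The case $\alpha=-1$ applies to exact algorithms and gives the exponent $(H-3)d$. The number of segments has to grow, since otherwise we could enumerate the segmentations. It does not have to grow quickly: the reduction has $K=O(q_0+\log D)$, which is polylogarithmic in $m$ for the instances that come from SETH.

If $H$ is not fixed, we obtain the following.

**Proposition 4.** *For every fixed rational $\alpha\in[0,1)$, solving Problem 1 with error $m^\alpha$ is NP-hard, and W[2]-hard with parameter $H$. This holds for $R=1$, two nodes and $N\le m^4$.*

The range of $\alpha$ is essentially the largest possible, because for $R=1$ the model with one segment is always within $m\log N$ of the optimum.

## 4 Constructing hard networks

We use $H-2$ *variable levels*, whose $p=(H-2)d$ rates store the variables of $p$-OV. We identify $j\in\{1,\dots,p\}$ with a pair $(h,i)$, where $h\le H-2$ is a level and $i\le d$ is a cell. The other two levels are the *burst level*, which is used to read the variables, and the *idle level*, which is used to choose the variable that satisfies a clause.

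### 4.1 Soft clauses and scales

A *soft clause* is a tuple of $p$ twice continuously differentiable functions $b_j:[-1,1]\to[0,1]$ with $|b_j'|,|b_j''|\le1$. The *penalty* of $q$ soft clauses $(b_{l1},\dots,b_{lp})$ is
$$\Phi(u)=\sum_{l=1}^q\min_j b_{lj}(u_j),\qquad u\in[-1,1]^p .$$
Our goal is a sequence of atoms whose best score, as a function of the rates, imitates $-\Phi$.

The construction has two parameters $Q\le E$, both powers of two. Let $\nu=qHd\log_2 E$. We write $\tilde O(X)$ for a quantity of absolute value at most $\nu^{C}X$, where $C$ is an absolute constant. We require
$$Q\ge\nu^{C_0},\tag{1}$$
where the absolute constant $C_0$ is sufficiently larger than every such $C$ in the proofs. Thus one factor of $Q$ outweighs every hidden factor. Set
$$S=QE,\quad A=Q^2E,\quad B=Q^7E,\quad M=Q^{19}E,\quad W=Q^{80}E,\quad Z=A^2,\quad \eta=Q^{-19}.$$

Each level has a *nominal rate*, which is the same in all cells. It is $h$ for variable level $h$, $Q^3$ for the idle level, and $Z$ for the burst level. Let $L_h=\log(Z/h)$.

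Finally, let $(\sigma_1,\dots,\sigma_p)=(1,2,\dots,2,3)$, and let $\tau_h$ be the sum of $\sigma_j$ over the $d$ variables of level $h$.

### 4.2 Reading a variable

A *unit* for variable $j=(h,i)$ is either *light*, with sizes $(X,Y)=(A,B)$, or *heavy*, with $(X,Y)=(M,W)$. It carries a function
$$F(u)=h\tau_hX\,\psi(u)+E\,b(u),$$
where $b$ is zero or plus or minus a function from a soft clause. Let
$$F^*(a)=\max_{|u|\le1}\,\big(au-F(u)\big).$$
For $a=-S,\dots,S$, choose a multiple $r_a$ of $1/A$ within $1/A$ of $aL_h-F^*(a)$, and put
$$t_a=\sigma_jX+\frac{r_a}{dZ}.$$

The unit has duration $\sigma_jX+Y/Z$. With time measured from its start, it contains the following edges.

- The *slow atom*, at time $t_{-S}$, has $h\sigma_jX-S$ edges in cell $i$ and $h\sigma_jX$ edges in each other cell.
- The *ramp* has one edge in cell $i$ at each of the times $t_{-S+1},\dots,t_S$.
- The *fast atom*, at the end of the unit, has $Y-S$ edges in cell $i$ and $Y$ edges in each other cell.

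The function $F^*$ is 1-Lipschitz and $|F^*(0)|\le E$. Hence
$$r_a=\tilde O(S)\quad\text{and}\quad 1\le r_{a+1}-r_a=\tilde O(1).\tag{2}$$
In particular, the times above are increasing.

To *cut* the unit at $t_a$ is to give the part up to $t_a$ to level $h$ and the rest to the burst level. The possible cuts correspond to tangents of $F$. Choosing the best cut therefore evaluates $F$ at the logarithmic deviation of rate $j$ from its nominal value. The first term of $F$ cancels the usual cost of such a deviation, and what remains is $E\,b$.

### 4.3 Choosing a variable

A *row* is a sequence of $p$ units, for the variables $1,\dots,p$ in this order. The *block* of soft clause $l$ consists of $p$ rows followed by a *closing atom*. The closing atom has $W$ edges in every cell and duration $W/Q^3$. The units of the first row are heavy, and all others are light. Unit $j$ of row $k$ uses
$$b=\begin{cases}-b_{lj}&\text{if }k=j,\\ +b_{lj}&\text{if }k=j+1,\\ 0&\text{otherwise.}\end{cases}$$
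Over the first $k$ rows, these terms telescope to $-b_{lk}(u_k)$.

The full sequence consists of the blocks of the $q$ soft clauses and of $q$ *dummy* clauses, whose functions are zero. There is one more input, an integer vector $s\in[-S,S]^d$, which we add to the counts of the very first fast atom.

We call the slow, fast and closing atoms *main atoms*. There are $K_0=2q(2p^2+1)$ of them. We set
$$\kappa=qp(p-1),\qquad K=K_0-2\kappa .$$
All durations are multiples of $1/(dZA)$, and the total duration is $\tilde O(W/Q^3)$. So the network given by Proposition 1 satisfies
$$W\le m\le Q^{81}E,\qquad N\le A^3W\le m^4.\tag{3}$$

A solution is *canonical* if there are numbers $k_l\in\{1,\dots,p\}$, one for each block, with $\sum_l(p-k_l)=q(p-1)$, such that in block $l$

- every unit of the first $k_l$ rows is cut at some $t_a$, and
- the remaining rows and the closing atom form one segment on the idle level.

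A canonical solution has exactly $K$ segments.

**Proposition 5.** *Up to renaming the levels, every optimal solution is canonical, and each of its rates is within a factor $\exp(\tilde O(Q^{-6}))$ of the nominal rate.*

### 4.4 Computing the optimal score

If the burst level stayed at its nominal rate, we would be done. However, the cuts move edges to and from the burst level, and its rates can profit by following them. To measure this effect, define for $j=(h,i')$
$$G_j=h\tau_h\,q\,\big(2M+(p-1)A\big),$$
$$f_{ij}(u)=\frac{G_j}{QM}\left(\mathbf 1[i=i']\,\psi'(u)-\frac{\psi(u)+(L_h-u)\psi'(u)}{d}\right).$$
The *imbalance* $w(u)\in\mathbb R^d$ is given by
$$w_i(u)=\sum_{j=1}^pf_{ij}(u_j)-\frac{s_i}{QM}.$$
The functions $f_{ij}$ vanish at 0. On $[-1,1]$, they and their first two derivatives are $\tilde O(1/Q)$, so $|w_i|\le1/2$. They depend on the number of soft clauses but not on the clauses themselves.

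**Proposition 6.** *There is an explicit number $\ell_0$ such that*
$$-E\min_{u\in[-\eta,\eta]^p}\Phi(u)-\frac1E\ \le\ \mathrm{OPT}-\ell_0\ \le\ E\max_{u\in[-1,1]^p}\left(\frac{2\|w(u)\|_2^2}{Q^{40}}-\frac{\Phi(u)}2\right)+\frac1E .$$

### 4.5 Balancing the burst level

We could make the imbalance harmless by giving the burst level polynomially more edges. That suffices for NP-hardness, but it loses a constant factor in the exponent. Instead, we add logarithmically many soft clauses that charge for the imbalance. Let $\beta=1/(1600p^2)$.

**Proposition 7.** *Let $\zeta=2^{-k_0}$ for a positive integer $k_0$. There are at most $d(k_0+1)(16p)^p$ explicit soft clauses whose penalty $\Psi$ has the following properties.*

1. *If $|w_i(u)|\le\zeta/16$ for all $i$, then $\Psi(u)=0$.*
2. *For all $u$, we have $\|w(u)\|_2^2\le\Psi(u)/\beta+d\zeta^2/16$.*

The reduction tries enough vectors $s$ that one of them balances a solution of the $p$-OV instance. This costs $d$ variables. Together with the burst and idle levels, it accounts for the three levels lost in Proposition 3.

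## 5 Related work

The closest work is that of Wickrama Arachchi and Tatti [1], who introduced the model and the segmentation routine that Proposition 2 calls. They prove NP-hardness in two ways: through the choice of groups, with $R=2$, and for given groups, with $R$ and $H$ both unbounded. Proposition 4 needs only one group, and Proposition 3 covers constant $R$ and $H$. The model extends that of Corneli et al. [2], where $H=K$ and the problem with given groups takes polynomial time.

Sharing levels among segments is due to Gionis and Mannila [6]. They study sequences of vectors with $L_1$ and $L_2$ errors, prove NP-hardness in the general case, and give constant-factor approximations. With one segment per point their problem becomes clustering. This source of hardness disappears in dimension one, where clustering is solved by dynamic programming. Our construction uses the Poisson likelihood, and we make no claim about their error measures.

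For $k$-means on $n$ points in dimension $d$, Inaba et al. [7] give an $n^{O(kd)}$ algorithm. Cohen-Addad et al. [8] rule out $n^{o(k)}$ time under the Exponential Time Hypothesis, already in dimension four, when the centers are chosen from given candidates. Our bound contains the product of the number of levels and the dimension, and it identifies the leading constant for large $H$. We are not aware of an earlier bound of this kind for recurrent segmentation.

Deriving exact exponents from SETH follows Williams [4] and Pătraşcu and Williams [5]. Representing a convex function by its tangents is standard Legendre duality. Proposition 7 checks a sum one scale at a time, which is related in spirit to the digit-by-digit removal of weights by Abboud et al. [9]. Here the checks must also be smooth, and must charge quadratically for a violation.

## 6 Concluding remarks

We studied the time needed to fit a recurrent block model with given groups up to an additive error $m^\alpha$. For fixed $H\ge4$ and $R$, polynomially bounded timestamps, and under the orthogonal vectors hypothesis, the best exponent lies between $(1-\alpha)(H-3)d/2$ and $(1-\alpha)Hd/2+2$, whenever the former exceeds 1. So for more than a few levels, no initialization or restart rule can give the alternating algorithm both such a guarantee and a nearly linear running time.

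Some questions remain. The bounds differ by three levels, and the lower bound says nothing about $H=2$ or $H=3$. The hard networks are also far from typical, with large bursts of edges and rates that differ by polynomial factors. It would be interesting to know whether the exponent drops when all rates are within a constant factor of each other.

## A Proofs

The proofs follow the order of the statements. Those of Propositions 3 and 4 use Propositions 5–7, which do not depend on them.

We will use the bump function $\chi(t)=(1-4t^2)^3$ for $|t|\le1/2$ and $\chi(t)=0$ otherwise. It is even and twice continuously differentiable, with $\chi(0)=1$, $|\chi'|\le4$ and $|\chi''|\le24$. Moreover, $\chi(t)\ge1/4$ for $|t|\le1/4$.

### Proof of Proposition 1

Take $R$ groups of two nodes. Cell $i$ then contains $n_i\in\{1,4\}$ node pairs. Multiply all times by $T$, and replace each edge of cell $i$ by $4/n_i$ edges on every pair of that cell.

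With this partition and a rate $\lambda'$, cell $i$ of an atom contributes
$$4c_i\log\lambda'-n_i\lambda'T\Delta=4(c_i\log\lambda-\lambda\Delta)+4c_i\log\frac4{n_iT},\qquad\text{where }\lambda=\frac{n_iT\lambda'}4 .$$
So the optimum for this partition is $4\,\mathrm{OPT}$ plus a constant.

To see that no partition is better, fix the segments and their levels, and let every node pair have its own rates. This is at least as good as any partition. Pairs in the same cell have identical timestamps, so their optimal rates coincide. Hence our partition attains this value. ∎

### Proof of Proposition 2

Let $\delta=m^\alpha$, $t=\sqrt{\delta/(2m)}$ and $\lambda_{\min}=\min(1,\delta/(2d))/N$. Take a geometric grid with ratio $e^t$ that starts at $\lambda_{\min}$ and covers $[\lambda_{\min},m]$. It has $O(m^{(1-\alpha)/2}\log m)$ points. For every choice of $Hd$ rates from the grid, compute the best segmentation with $O(KHm+HR^2)$ operations using the algorithm of [1], and keep the best result. A precision of $O(\log m)$ bits suffices.

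In an optimal solution, each rate of a used level equals $c/\Delta$, where $c$ is the total count of that level in the cell and $\Delta\in[1,N]$ is its total duration. If $c>0$, the rate lies in $[1/N,m]$. Rounding it to the grid multiplies it by $e^x$ with $|x|\le t/2$, which costs $c\,\psi(x)\le ct^2/4$. These costs add up to at most $\delta/8$. Replacing all zero rates by $\lambda_{\min}$ costs at most $dN\lambda_{\min}\le\delta/2$. ∎

### Proof of Proposition 3

Assume an algorithm with error $m^\alpha$ and running time $O(m^{\xi-\epsilon})$. We may assume that $\xi-\epsilon\ge1$. Take an instance of $p$-OV with $p=(H-2)d$. By adding values that belong to no set, we may assume that $D$ is a large power of two.

*Parameters.* Let $Q$ and $E$ be the smallest powers of two such that
$$Q\ge(q_0\log D)^{3C_0},\qquad E^{1-\alpha}\ge Q^{120}D^2 .$$
Since $1-\alpha\le2$, we have $E\ge QD$. Let
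$$\zeta=\eta/D=2^{-k_0},\qquad q=q_0+d(k_0+1)(16p)^p .$$
Both $k_0$ and $\log E$ are $O(\log(QD))$. So $\nu\le(q_0\log D)^3$ for large $D$, and (1) holds.

*Clauses.* Replace clause $l$ by the soft clause
$$b_{lj}(u)=\beta\zeta^2\Big(1-\sum_{a\in I_{lj}}\chi(u/\zeta-a)\Big).\tag{4}$$
The bumps do not overlap, so these functions satisfy the required bounds.

If $(a_1,\dots,a_p)$ is a solution, then the point $u=(\zeta a_1,\dots,\zeta a_p)$ lies in $[0,\eta]^p$ and has penalty 0 in these clauses. If there is no solution, then every $u$ has penalty at least $\beta\zeta^2$. Indeed, round each $u_j/\zeta$ to the nearest value in $\{0,\dots,D-1\}$. Some clause $l$ is violated by the rounded values, and then $b_{lj}(u_j)=\beta\zeta^2$ for all $j$.

Let $s$ range over the $(16D+1)^d$ vectors in $[-S,S]^d$ whose entries are multiples of the integer $S/(8D)$. For each $s$, take the clauses (4) and those of Proposition 7, and add zero clauses to have exactly $q$. Build the sequence of Section 4.

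*If there is a solution*, let $u$ be the point above. Then $QM\sum_jf_{ij}(u_j)=\tilde O(M\eta)=\tilde O(E)$, so this number lies in $[-S,S]$. Hence some $s$ gives
$$|w_i(u)|\le\frac{S}{16D\,QM}=\frac{\zeta}{16}\quad\text{for all }i .$$
For this $s$ we have $\Phi(u)=0$, and Proposition 6 gives
$$\mathrm{OPT}-\ell_0\ge-1/E.\tag{5}$$

*If there is no solution*, then $\Phi\ge\beta\zeta^2+\Psi$ for every $s$. By Proposition 7,
$$\frac{2\|w\|_2^2}{Q^{40}}-\frac\Phi2\le\Big(\frac2{\beta Q^{40}}-\frac12\Big)\Psi+\frac{d\zeta^2}{8Q^{40}}-\frac{\beta\zeta^2}2\le-\frac{\beta\zeta^2}4 .$$
So for every $s$, Proposition 6 gives
$$\mathrm{OPT}-\ell_0\le-\beta E\zeta^2/4+1/E.\tag{6}$$

*The gap.* We have $E\zeta^2=E/(Q^{38}D^2)\ge Q^{82}E^\alpha$. On the other hand, $m^\alpha\le Q^{81}E^\alpha$ by (3), and $1/E\le E^\alpha$. Since $\beta Q$ is large, an estimate with error $m^\alpha$ for the network of Proposition 1 distinguishes (5) from (6).

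*Running time.* Each $r_a$ is obtained by maximizing an explicit concave function to $O(\log m)$ bits. So each network, and its number $\ell_0$, can be computed in $m(\log m)^{O(1)}$ time. Also $m^{1-\alpha}\le D^2Q^{O(1)}$. The total time is therefore
$$O(D^d)\cdot D^{(H-3)d-2\epsilon/(1-\alpha)}\,Q^{O(1)}\le D^{p-\epsilon}(q_0\log D)^{O(1)},$$
which contradicts the hypothesis. ∎

### Proof of Proposition 4

Hitting Set asks whether some $p$ elements of a universe of size $D$ meet each of $q$ given sets. It is NP-hard, and W[2]-hard with parameter $p$ [10]. It is the case of Problem 2 in which $I_{lj}$ is the $l$th set for every $j$. We may assume that $2\le p\le D$ and that $D$ is a power of two.

Set $R=d=1$, $H=p+2$ and $s=0$. Define $E$ and $\zeta$ from $Q$ as in the previous proof, and use only the clauses (4). Now $\nu=O(qp\log(QD))$. So we can choose a power of two $Q$, polynomial in $qpD$, that satisfies both (1) and $Q^2\ge2D^2/\beta$.

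If there is a hitting set, then Proposition 6 gives (5). Otherwise $\Phi\ge\beta\zeta^2$ everywhere. Since $|w|\le1/2$, we also have $2w^2/Q^{40}\le\beta\zeta^2/4$, so (6) holds. As before, error $m^\alpha$ is enough to distinguish the two cases.

The size of the network is polynomial in $qpD$, with a degree that depends only on $\alpha$. Since $H=p+2$, both claims follow. ∎

### Proof of Proposition 5

Define the *loss* of an atom $(c,\Delta)$ on a level $\lambda$ as
$$\sum_i\Big(c_i\log\frac{c_i}{\Delta\lambda_i}-c_i+\Delta\lambda_i\Big).$$
Every term is nonnegative, and for $c_i>0$ it equals $c_i\,\psi(\log(\Delta\lambda_i/c_i))$. Maximizing the total score is the same as minimizing the total loss.

The *own level* of a main atom is level $h$ for a slow atom of variable $(h,i)$, the burst level for a fast atom, and the idle level for a closing atom.

The *ideal loss* of a main atom is its loss at the nominal rates after ignoring the corrections $S$, $s$ and $r_a$. That is, a slow atom is treated as having $h\sigma_jX$ edges per cell and duration $\sigma_jX$, and a fast atom as having $Y$ edges per cell and duration $Y/Z$. The corrections change the counts by $O(S)$ and the durations by $\tilde O(S)/Z$. All logarithms involved are $\tilde O(1)$, and all nominal and empirical rates are $O(Z)$. So at the nominal rates, the loss and the ideal loss differ by $\tilde O(S)$.

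Let $\rho=dB\,\psi(\log(Q^3/Z))$. Since $Z\ge Q^6$, we have $B\le\rho=\tilde O(B)$. Direct substitution gives the following values.

| Atom | Level | Ideal loss |
|---|---|---|
| any main atom | own | $0$ |
| light slow | another variable level | at least $A/(3H^2)$ |
| light slow, variable $j$ | idle | $d\sigma_jAQ^3+\tilde O(A)$ |
| light slow | burst | at least $AZ/2\ge QB/2$ |
| light fast | idle | $\rho$ |
| light fast | a variable level | at least $\rho+B$ |

By (2), an atom of a ramp has loss $\tilde O(1)$ on every nominal level. So a canonical solution with nominal rates has total loss $\kappa\rho+J+\tilde O(S)$, where
$$J=2\kappa\,dAQ^3+\tilde O(A)$$
is the ideal loss on the idle level of the slow atoms of $q(p-1)$ light rows. This total is $\tilde O(B)$. Consider now an optimal solution, whose loss is no larger.

*Step 1: the rates.* The closing atoms and the main atoms of heavy units have at least $M/2$ edges in every cell. Their empirical rates are within a factor $1+\tilde O(S/M)$ of the nominal rate of their own level. Each has loss $\tilde O(B)$, and $B/M=Q^{-12}$. So each uses a level that is within a factor $\exp(\tilde O(Q^{-6}))$ of that nominal rate in every cell.

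All $H$ nominal rates occur among these atoms, and any two of them differ by a factor of at least $e^{1/H}$. Hence the levels correspond one-to-one to the nominal rates, and these atoms use their own levels. This proves the claim about the rates.

No light slow atom uses the burst level, as its loss would be $\Omega(QB)$. For every other pairing of a light main atom with a level, both $c_i$ and $\Delta\lambda_i$ are $\tilde O(B)$. Replacing the level by its nominal rate thus changes the loss by $\tilde O(BQ^{-6})=\tilde O(S)$. Since losses are nonnegative,
$$\text{the total ideal loss of the light main atoms is at most }\kappa\rho+J+\tilde O(S).\tag{7}$$

*Step 2: the fast atoms.* Call two consecutive main atoms *joined* if they lie in the same segment. At least $K_0-K=2\kappa$ pairs are joined. Call a unit *skipped* if its fast atom does not use the burst level. Skipped units are light by Step 1.

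A closing atom is not joined to the heavy slow atom that follows it. Every other consecutive pair consists of a fast atom and an atom that does not use the burst level. So every joined pair contains the fast atom of a skipped unit, and at least $\kappa$ units are skipped.

We have $J+\tilde O(S)<B\le\rho$. By (7) and the table, exactly $\kappa$ units are skipped, and their fast atoms use the idle level. Each of these atoms must then be joined to both neighbouring main atoms.

*Step 3: the skipped units.* Consider a maximal run of $r$ consecutive skipped units in a block. Its $r$ slow atoms use the idle level.

- If the run does not reach the end of the block, then the next slow atom also uses the idle level. The weights $\sigma_j$ of these $r+1$ atoms sum to at least $2r+1$.
- If the run reaches the end of the block, then its weights sum to $2r$ when it consists of whole rows, and to $2r+1$ otherwise.

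Different runs involve different slow atoms. So the total weight of the slow atoms on the idle level is at least $2\kappa$. A total of $2\kappa+1$ or more would violate (7) by at least $dAQ^3-\tilde O(A)$. Hence the skipped units form whole rows at the ends of blocks, and no other slow atom uses the idle level.

*Step 4: the remaining slow atoms.* The skipped units contribute exactly $\kappa\rho+J$ to (7). This leaves $\tilde O(S)<A/(3H^2)$ for the other atoms, so every remaining slow atom uses its own level.

The levels of consecutive main atoms now differ in exactly $K-1$ places. Each such place needs a segment boundary, and no further boundaries are available. So the solution is canonical. ∎

### Proof of Proposition 6

Consider a canonical solution. Write the rate of variable $j=(h,i)$ as $he^{x_j}$, and the burst rate in cell $i$ as $Ze^{y_i}$. Assume that all $x_j$ and $y_i$ are $\tilde O(Q^{-6})$. By Proposition 5, this covers the optimal solutions. Define $\omega$ and $u$ by
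$$1+\omega=\frac1d\sum_ie^{y_i},\qquad u_j=\frac{x_j-y_i+\omega L_h}{1+\omega}.$$
Then $1+\omega\ge1/2$ and $u\in[-1,1]^p$.

*The idle level.* It receives $q(p-1)$ light rows and all closing atoms. Their total counts and total duration are the same in every canonical solution. So is their best possible score, which we denote by $\ell_{\rm idle}$.

*The other levels.* First pretend that every cut unit gives $h\sigma_jX$ edges per cell and duration $\sigma_jX$ to level $h$, and the rest to the burst level. There are $2q$ heavy rows and $q(p-1)$ light rows whose units are cut. Variable $j$ would then have count $G_j$ and duration $G_j/h$. The burst level would have counts $G_0+s_i$ and duration $G_0/Z$, where
$$G_0=pq\big(2W+(p-1)B\big)\ge W .$$
With the best idle rates, the total score would be
$$\ell_0-\sum_jG_j\psi(x_j)+\sum_i\big(s_iy_i-G_0\psi(y_i)\big),\tag{8}$$
where
$$\ell_0=\ell_{\rm idle}+\sum_{j=(h,i)}G_j(\log h-1)+\sum_i\big((G_0+s_i)\log Z-G_0\big).$$

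Compared with this, an actual cut at $t_a$ moves $a$ edges of cell $i$ and a duration $r_a/(dZ)$ from the burst level to level $h$. It therefore adds
$$a(x_j-y_i-L_h)+(1+\omega)r_a+\tilde O(S/Z)=(1+\omega)\big(au_j-F^*(a)\big)+\tilde O(1/A)\tag{9}$$
to the score. Summing over all cut units, the telescoping in Section 4.3 gives
$$\sum F(u_j)=\sum_jG_j\psi(u_j)-E\sum_{l=1}^qb_{lk_l}(u_{k_l}).\tag{10}$$

*Lower bound.* Let $u\in[-\eta,\eta]^p$, and take $x=u$ and $y=0$. For each soft clause $l$, let $k_l$ be an index $j$ minimizing $b_{lj}(u_j)$. Use $p+1-k_l$ in the $l$th dummy block. Exactly $q(p-1)$ rows are then idle.

In every unit, $F''\ge A/e-E\ge A/4$ on $[-1,1]$, and $F'(u_j)=\tilde O(E)$. So the integer $a$ nearest to $F'(u_j)$ lies in $[-S,S]$. Cut the unit at this $t_a$. By strong convexity,
$$F^*(a)\le au_j-F(u_j)+\frac2A\big(a-F'(u_j)\big)^2\le au_j-F(u_j)+\frac1{2A}.$$
By (8)–(10), the score is at least $\ell_0-E\Phi(u)-\tilde O(1/A)$. The error term is at most $1/E$.

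*Upper bound.* Take an optimal solution. We have $au_j-F^*(a)\le F(u_j)$ for every $a$. So (8)–(10) give
$$\mathrm{OPT}-\ell_0\le\Gamma-\frac E2\Phi(u)+\frac1E,$$
where
$$\Gamma=\sum_jG_j\big((1+\omega)\psi(u_j)-\psi(x_j)\big)+\sum_i\big(s_iy_i-G_0\psi(y_i)\big).$$
Since $x_j-u_j=y_i-\omega(L_h-u_j)$, the convexity of $\psi$ yields
$$(1+\omega)\psi(u_j)-\psi(x_j)\le\omega\big(\psi(u_j)+(L_h-u_j)\psi'(u_j)\big)-y_i\psi'(u_j).$$
Let
$$\gamma=\frac1d\sum_jG_j\big(\psi(u_j)+(L_h-u_j)\psi'(u_j)\big).$$
Then $\gamma=\tilde O(M)$, so $G_0-\gamma\ge W/2$. Using $d\omega=\sum_i(y_i+\psi(y_i))$, the definition of $w$, and $\psi(y_i)\ge y_i^2/3$, we obtain
$$\Gamma\le\sum_i\Big(-QM\,w_i(u)\,y_i-(G_0-\gamma)\psi(y_i)\Big)\le\sum_i\Big(-QM\,w_i(u)\,y_i-\frac W6y_i^2\Big)\le\frac{3(QM)^2}{2W}\|w(u)\|_2^2 .$$
Finally, $(QM)^2/W=E/Q^{40}$. ∎

### Proof of Proposition 7

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and let $\bar s_i=s_i/(QM)$. Consider all triples $(i,k,z)$ in which $i$ is a cell, $k\in\{0,\dots,k_0\}$, and $z\in[0,1)^p$ has entries that are multiples of $1/(16p)$. Whenever
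$$\Big\langle\sum_jz_j-2^k\bar s_i\Big\rangle\ge\frac18,\tag{11}$$
we include the soft clause with the functions
$$b_j(u)=\beta\,4^{-k}\,\chi\Big(8p\,\big\langle2^kf_{ij}(u)-z_j\big\rangle\Big).$$
These are twice continuously differentiable, since $\chi$ is even and vanishes outside $[-1/2,1/2]$. As $|f_{ij}'|,|f_{ij}''|\le1$, we have $|b_j'|\le32p\beta\le1$ and $|b_j''|\le(1536p^2+32p)\beta\le1$.

For the first property, suppose that the clause of $(i,k,z)$ has a positive penalty at $u$. Then $\langle2^kf_{ij}(u_j)-z_j\rangle<1/(16p)$ for all $j$. If also $|w_i(u)|\le\zeta/16$, then
$$\Big\langle\sum_jz_j-2^k\bar s_i\Big\rangle<\frac1{16}+2^k|w_i(u)|\le\frac18,$$
which contradicts (11).

For the second property, consider a cell $i$ with $|w_i(u)|\ge\zeta/4$. Since $|w_i(u)|\le1/2$, there is $k\in\{0,\dots,k_0\}$ with $1/4\le2^k|w_i(u)|\le1/2$. Choose $z$ such that $\langle2^kf_{ij}(u_j)-z_j\rangle\le1/(32p)$ for all $j$. The left side of (11) is then at least $1/4-1/32$, so the clause of $(i,k,z)$ is included. Its penalty at $u$ is at least $\beta4^{-k}/4\ge\beta\,w_i(u)^2$.

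Different cells use different clauses, so such cells contribute at most $\Psi(u)/\beta$ to $\|w(u)\|_2^2$. The other cells contribute at most $d\zeta^2/16$. ∎
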